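# The Exact Range of Dual Momentum for Nonconvex Sparse and Low-Rank Models

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Wu and Ding solve nonconvex Robust Principal Component Analysis (RPCA) and Low-Rank Representation (LRR) by the alternating direction method of multipliers (ADMM) with momentum on the multiplier. Their convergence theorem assumes that the multiplier increments vanish. We remove this assumption and find the exact range of admissible momentum. With a constant weight $\beta\in[0,1]$ and an arithmetically increasing penalty, all accumulation points satisfy the Karush–Kuhn–Tucker (KKT) conditions on every instance if and only if $\beta\le1/2$. The rank surrogate is weakly convex, both blocks are nonsmooth, and nothing is assumed about the iterates or the solutions. For $\beta<1/2$, a suitable constant penalty gives an $\epsilon$-nearly stationary point in $O(\epsilon^{-3})$ iterations. The threshold $1/2$ is also exact for convex problems with a fixed penalty. Counterexamples show that the original weights and the original geometric penalty must both be changed.**

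## I. INTRODUCTION

Many imaging problems split a data matrix $D$ into a low-rank part and a sparse part. Let $\hat g(L)=\sum_i g(\sigma_i(L))$ be a surrogate for the rank. The nonconvex versions of RPCA [2] and LRR [3] are

$$\min_{L,E}\ \hat g(L)+\lambda\|E\|_1\quad\text{s.t. } D=L+E,\tag{1}$$

$$\min_{L,Z,E}\ \hat g(L)+\lambda\|E\|_\gamma\quad\text{s.t. } D=AZ+E,\ Z=L,\tag{2}$$

where $\|\cdot\|_\gamma$ is the $L_1$ or $L_{2,1}$ norm. Wu and Ding [1] apply ADMM to these models and replace each multiplier $Y^k$ by

$$\hat Y^k=Y^k+\beta_k(Y^k-Y^{k-1}).$$

They call this step *dual momentum*. Their weights are $\beta_k=(\sqrt{k+3}-2)/\sqrt{k+4}$, which tend to $1$, and their penalty grows geometrically. Their main result [1, Theorems 3 and 6] states that accumulation points are KKT points, provided that $\hat Y^{k+1}-\hat Y^k\to0$. Their boundedness and rate statements need further assumptions on the iterates.

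This paper makes four contributions. (A) For every $\beta\le1/2$ and suitable penalties, including all arithmetically increasing ones, we prove boundedness, $\hat Y^{k+1}-\hat Y^k\to0$, and the KKT property. For semialgebraic surrogates and arithmetic penalties, the whole primal sequence converges (Theorem 3). (B) We give stationarity rates with absolute constants (Theorem 4). (C) For convex problems with any fixed penalty, the whole primal–dual sequence converges when $\beta\le1/2$. When $\beta<1/2$, the squared KKT residual of the last iterate is $o(1/k)$ (Theorem 5). (D) The KKT property can fail for every $\beta\in(1/2,1]$. It can also fail for every geometric penalty, even with constant multipliers, so [1, Theorem 3] does not hold as stated (Theorem 6).

**Notations**: Spaces are finite dimensional, and $|\cdot|$ is the Euclidean or Frobenius norm. A proper closed function $f$ is $\rho$-weakly convex if $f+\frac\rho2|\cdot|^2$ is convex. Then $\partial f(x)$ is the subdifferential of this convex function minus $\rho x$. For sequences, $Sv_k=v_{k-1}$ and $\Delta=1-S$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

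## II. BACKGROUND AND RELATED WORK

### A. Nonconvex rank surrogates

[**Assumption 1**] The function $g:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and $g'$ is $\rho$-Lipschitz for some $\rho>0$.

This covers the nuclear norm, the piecewise regularizer of [1], and the SCAD, MCP and ETP penalties listed there. It excludes capped $L_1$ and $L_p$. The function $g(|t|)+\rho t^2/2$ is convex and even, and the sum of such a function over the singular values is convex [4]. Hence $\hat g$ is $\rho$-weakly convex. It is also Lipschitz.

### B. ADMM with nonsmooth blocks and momentum

For convex RPCA without momentum, Lin, Chen and Ma [5] showed that increasing penalties must satisfy $\sum1/\mu_k=\infty$. For convex ADMM with a fixed penalty, the squared residual is monotone [6] and is $o(1/k)$ [7]. Chen, Chan, Ma and Yang [8] extrapolate all variables of a convex problem, with weights below $1/3$.

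In the nonconvex case, Hien, Phan and Gillis [9] use primal momentum and require a smooth block. Yuan [10] obtains $\epsilon$-KKT points in $O(\epsilon^{-3})$ iterations by smoothing one block. Lin, Yang, Chen and Ma [11] prove an $O(\epsilon^{-2})$ bound for fixed-penalty ADMM without momentum, assuming subtransversality at the KKT points. The closest result on dual momentum is the $O(\epsilon^{-3})$ bound of Jin, Deng and Wang [12]. Their method projects the multiplier and makes both the dual step and the momentum step vanish by design. The methods of [10], [12] allow some functions that are not weakly convex. None of these results covers the full multiplier step with a nonvanishing momentum on the multiplier alone.

Our main tool replaces the residual monotonicity of [6]. It uses multipliers of Zames–Falb type [13], [14], which were applied to optimization methods in [15]. The particular multipliers, and their application to filtered increments, are constructed here. The idea of combining a residual estimate with bounded multipliers also appears in [11].

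## III. DUAL MOMENTUM FOR RPCA AND LRR

### A. A common form

Consider the problem of minimizing $\varphi(x)+\psi(z)$ subject to $x=z$, and put $F=\varphi+\psi$. A KKT point satisfies $x=z$, $-y\in\partial\varphi(x)$ and $y\in\partial\psi(z)$.

---

**Algorithm 1** ADMM with dual momentum

**Input**: $z_0$, $\hat y_0=y_0$, penalties $\mu_k>0$, weights $\beta_k$. For $k=1,2,\dots$:

1) $x_k\in\arg\min_x\ \varphi(x)+\langle\hat y_{k-1},x\rangle+\frac{\mu_k}2|x-z_{k-1}|^2$.

2) $z_k\in\arg\min_z\ \psi(z)-\langle\hat y_{k-1},z\rangle+\frac{\mu_k}2|x_k-z|^2$.

3) $y_k=\hat y_{k-1}+\mu_k(x_k-z_k)$.

4) $\hat y_k=y_k+\beta_k(y_k-y_{k-1})$.

---

### B. The two models

For RPCA, take $x=L$, $z=D-E$, $y=-Y$, $\varphi=\hat g$ and $\psi(z)=\lambda\|D-z\|_1$. This gives [1, Algorithm 3] with exactly solved subproblems.

For LRR, let $Y_1,Y_2$ be the multipliers of $D-AZ-E=0$ and $Z-L=0$. Take $x=(Z,AZ)$, $z=(L,D-E)$ and $y=(Y_2,-Y_1)$. Let $\varphi$ be the indicator function of the graph of $A$, and let $\psi(z)=\hat g(L)+\lambda\|E\|_\gamma$. This gives [1, Algorithm 4] with $Z$ updated before $L$, which is the order in which the optimality condition [1, (60)] holds. All our LRR statements refer to this order.

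As in [1], all matrices start at zero. In both models $\varphi$ and $\psi$ are $\rho$-weakly convex, $F\ge0$, and $\psi$ is $G$-Lipschitz for some $G$.

### C. Proposed parameters

[**Assumption 2**] $\beta_k=\beta\in[0,1/2]$, $\mu_k\ge2\rho$, and $0\le\mu_{k+1}-\mu_k\le\rho$.

For asymptotic statements this is needed only for large $k$, because the sums below can start at any index. Since $\rho$ may be enlarged, every rule $\mu_{k+1}=\mu_k+\kappa$ with $\kappa>0$ is covered. So are the weights of [1] capped at $1/2$.

Put $\eta_k=\rho/\mu_k$, $e_k=x_k-z_k$, $s_k=-\mu_k\Delta z_k$ and $u_k=s_k-y_k$. For $k\ge2$, Algorithm 1 gives

$$u_k\in\partial\varphi(x_k),\qquad y_k\in\partial\psi(z_k),\qquad \mu_ke_k=\Delta y_k-\beta\Delta y_{k-1}.\tag{3}$$

Thus $s_k$ and $e_k$ are the KKT residuals. Define

$$R_k=|s_k|^2+|\Delta y_k|^2+|\Delta y_{k-1}|^2,\qquad \ell_k=\varphi(x_k)+\psi(z_k)+\langle y_k,e_k\rangle.$$

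Then $\mu_k^2|e_k|^2\le2R_k$. If $\psi$ is $G$-Lipschitz, then $|y_k|\le G$ for $k\ge1$, and for $k\ge3$

$$|e_k|\le3G/\mu_k,\qquad|\ell_k-F(x_k)|\le6G^2/\mu_k.\tag{4}$$

## IV. CONVERGENCE ANALYSIS

Let $b\in(0,1)$ solve $b(b+\frac32)=\frac54-\beta$. For sequences that vanish up to some index, define

$$\mathcal A_K(v,w)=\frac14\sum_{k\le K}\langle5v_k-v_{k-2},w_k\rangle,\qquad
\mathcal B_K(q,p)=\sum_{k\le K}\big\langle q_k+(b+\tfrac12)\Delta q_k,\ p_k+b\Delta p_k\big\rangle.$$

Let $H=\sum_{j\ge0}\theta^jS^j$, where $\theta=2/3$ unless stated otherwise. Lemma 1 in the Appendix shows that both forms are nonnegative on increments of subgradient pairs filtered by $H$. Lemma 2 gives a negative upper bound for their sum when

$$v=-q-\Delta p,\qquad w=p+(1-\beta S)\Delta q.\tag{5}$$

[**Theorem 1**]: Let $\varphi,\psi$ be $\rho$-weakly convex with $\rho\ge0$, and let Assumption 2 hold. Fix $m\ge3$. Put $d_k=\Delta y_k$ for $k>m$ and $d_k=0$ otherwise, and let $\mathcal D_k=(1-2\beta)|\Delta d_k|^2+|\Delta^2d_k|^2$. Then, for $K>m$,

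$$R_K+\sum_{k=m+1}^K\mathcal D_k\le CR_m+C\sum_{k=m}^K\eta_kR_k.\tag{6}$$

(*Proof*): Fix $n$ with $m\le n<K$, and put

$$r_k=\sqrt{R_k/\mu_k},\qquad r_*=\max_{n\le k\le K}r_k,\qquad\Lambda=r_n^2+\sum_{k=n}^K\eta_kr_k^2.$$

For $k>n$ define

$$p_k=\sqrt{\mu_k}\,\Delta z_k,\quad q_k=\frac{\Delta y_k}{\sqrt{\mu_k}},\quad\tilde w_k=\sqrt{\mu_k}\,\Delta x_k,\quad\tilde v_k=\frac{\Delta u_k}{\sqrt{\mu_k}},$$

and set these sequences to zero for $k\le n$. Define $v,w$ by (5). At an index $k>n$, all six sequences have norm at most $C(r_k+r_{k-1})$. Take differences in $u_k=-y_k-\mu_k\Delta z_k$ and $x_k=z_k+e_k$. By (3) and $0\le1-\mu_{k-1}/\mu_k\le\eta_k$,

$$|\tilde v_k-v_k|+|\tilde w_k-w_k|\le C\eta_kr_{k-1}+Cr_n\mathbf 1_{k\le n+2}.\tag{7}$$

The same bound holds for $|\Delta^\nu d_k/\sqrt{\mu_k}-\Delta^\nu q_k|$ with $\nu=1,2$.

Let $a_{ij}$ and $b_{ij}$, for $n<i,j\le K$, be the coefficients of the bilinear forms $\mathcal A_K(H\cdot,H\cdot)$ and $\mathcal B_K(H\cdot,H\cdot)$. Summing a geometric series gives $|a_{ij}|+|b_{ij}|\le C\theta^{|i-j|}$. Lemma 1, applied to $\varphi+\frac\rho2|\cdot|^2$ and $\psi+\frac\rho2|\cdot|^2$, gives

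$$\sum_{i,j}a_{ij}\langle\Delta u_i+\rho\Delta x_i,\Delta x_j\rangle+\sum_{i,j}b_{ij}\langle\Delta y_i+\rho\Delta z_i,\Delta z_j\rangle\ge0.\tag{8}$$

The first inner product equals $\sqrt{\mu_i/\mu_j}\langle\tilde v_i,\tilde w_j\rangle+\sqrt{\eta_i\eta_j}\langle\tilde w_i,\tilde w_j\rangle$. The second has the same form with $q,p$ in place of $\tilde v,\tilde w$. Assumption 2 implies

$$\big|\sqrt{\mu_i/\mu_j}-1\big|\le|i-j|\sqrt{\eta_i\eta_j},\qquad\eta_i\le(1+|i-j|)\sqrt{\eta_i\eta_j}.$$

Replace the inner products in (8) by $\langle v_i,w_j\rangle$ and $\langle q_i,p_j\rangle$. By (7), the total error is at most

$$Cr_nr_*+C\sum_{i,j}(1+|i-j|)\theta^{|i-j|}\sqrt{\eta_i\eta_j}\,(r_i+r_{i-1})(r_j+r_{j-1})\le C(r_nr_*+\Lambda).$$

Therefore $\mathcal A_K(Hv,Hw)+\mathcal B_K(Hq,Hp)\ge-C(r_nr_*+\Lambda)$.

The filtered sequences also satisfy (5), so Lemma 2 applies to them. We recover $p,q$ from $Hp,Hq$ by applying $1-\theta S$. Since $r_K^2\le|p_K|^2+|q_K|^2+|q_{K-1}|^2+r_n^2$, we obtain

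$$r_K^2+\sum_{k=n+1}^K\mathcal D_k/\mu_k\le C(r_nr_*+\Lambda).$$

The same right-hand side works for every smaller terminal index. Hence $r_*^2\le C(r_nr_*+\Lambda)$, which gives $r_*^2\le C\Lambda$. Thus

$$\frac{R_K}{\mu_K}+\sum_{k=n+1}^K\frac{\mathcal D_k}{\mu_k}\le C\frac{R_n}{\mu_n}+C\sum_{k=n}^K\frac{\eta_kR_k}{\mu_k}.$$

Multiply this inequality by $\mu_m$ if $n=m$ and by $\mu_n-\mu_{n-1}$ if $m<n<K$, and add. The weights with $n<k$ sum to $\mu_{k-1}\ge2\mu_k/3$, and $(\mu_n-\mu_{n-1})/\mu_n\le\eta_n$. This proves (6). ∎

From now on, $\chi_k$ denotes either of the sequences

$$\chi_k=\frac{\eta_k}{1-2\beta}\quad(\beta<\tfrac12),\qquad\qquad\chi_k=\sqrt{\eta_k}\quad(\beta\le\tfrac12).\tag{9}$$

[**Theorem 2**]: In the setting of Theorem 1, let $\rho>0$ and let $\psi$ be $G$-Lipschitz. Then

$$\ell_K+\frac18\sum_{k=m}^K\frac{R_k}{\mu_k}\le\ell_m+C\frac{R_m}\rho+CG^2\sum_{k=m}^K\frac{\chi_k}{\mu_k}.\tag{10}$$

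(*Proof*): The subgradient inequalities at $x_k$ and $z_k$ give

$$\ell_k-\ell_i\le\langle s_k,x_k-x_i\rangle+\langle y_k-y_i,e_i\rangle+\tfrac\rho2\big(|x_k-x_i|^2+|z_k-z_i|^2\big).\tag{11}$$

Take $i=k-1$ and use $2\langle\Delta z_k,\Delta x_k\rangle=|\Delta z_k|^2+|\Delta x_k|^2-|\Delta e_k|^2$. Then

$$\Delta\ell_k\le-\frac{|s_k|^2}{4\mu_k}+\frac{\mu_k}2|\Delta e_k|^2+\langle\Delta y_k,e_{k-1}\rangle.$$

Summing and using (3), we find

$$\ell_K+\frac14\sum_{k=m}^K\frac{R_k}{\mu_k}\le\ell_m+C\frac{R_m}{\mu_m}+C\sum_{k=m+1}^K\frac{|d_k|^2}{\mu_k}.\tag{12}$$

It remains to bound the last sum. Let $\Pi_n=(1+S+\dots+S^{n-1})/n$. Telescoping gives $|\Pi_nd_k|\le2G/n$. Also $1-\Pi_n=\sum_{i=0}^{n-2}\frac{n-1-i}nS^i\Delta$. Use the identity $1=\Pi_n+(1-\Pi_n)$ for $\nu=1$, and $1=(2-\Pi_n)\Pi_n+(1-\Pi_n)^2$ for $\nu=2$. In both cases,

$$|d_k|\le\frac{6G}n+(n-1)^{\nu-1}\sum_{0\le i<2(n-1)}|\Delta^\nu d_{k-i}|.\tag{13}$$

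Let $(\nu,\omega)=(1,1-2\beta)$ or $(2,1)$, according to the choice in (9). For $0<\varepsilon\le1/4$ put $\tau_k=\sqrt{\varepsilon/\chi_k}$, so that $\tau_k^{2\nu}\le\varepsilon\omega\mu_k/\rho$. Taking $n=\lfloor\tau_k\rfloor+1$ in (13) gives

$$\frac{|d_k|^2}{\mu_k}\le\frac{72G^2\chi_k}{\varepsilon\mu_k}+\frac{4\varepsilon\omega}{\rho\tau_k}\sum_{j:\ 0\le k-j<2\lfloor\tau_k\rfloor}|\Delta^\nu d_j|^2.$$

Suppose an index $j>m$ occurs in this sum. Then $\tau_k\ge1$, so $\mu_j\ge\mu_k-2\rho\tau_k\ge\mu_k/2$ and $\tau_j\le\tau_k\le2\tau_j$. Each such $j$ therefore occurs for at most $4\tau_j$ values of $k$. Hence

$$\sum_{k=m+1}^K\frac{|d_k|^2}{\mu_k}\le\frac{72G^2}\varepsilon\sum_{k=m+1}^K\frac{\chi_k}{\mu_k}+\frac{16\varepsilon}\rho\sum_{j=m+1}^K\mathcal D_j.$$

By Theorem 1, the last term is at most $C\varepsilon(R_m/\rho+\sum_{k=m}^KR_k/\mu_k)$. Substituting in (12), with a small absolute $\varepsilon$, proves (10). ∎

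We can now prove the main result.

[**Theorem 3**]: Apply Algorithm 1 to RPCA or LRR under Assumptions 1 and 2. Suppose that $\sum\mu_k^{-3/2}<\infty$, or that $\beta<1/2$ and $\sum\mu_k^{-2}<\infty$. Then:

1. All primal and dual sequences are bounded.
2. $R_k\to0$, $\hat y_k-y_k\to0$ and $\hat y_{k+1}-\hat y_k\to0$. Every accumulation point of $(x_k,z_k,y_k)$ is a KKT point.
3. If $g$ is semialgebraic and $\inf_k\mu_k/k>0$, the primal sequences have finite length and hence converge.

(*Proof*): Constants in this proof may depend on the run. One of the choices in (9) gives $\sum\chi_k/\mu_k<\infty$. By (4) and (10), $F(x_k)$ is bounded and $\sum R_k/\mu_k<\infty$.

For RPCA, $F$ is coercive. For LRR, let $\mathcal S$ be the space of matrices with columns in the range of $A^T$. The $Z$-step solves

$$(I+A^TA)Z=A^T(D-E+\hat Y_1/\mu_k)+L-\hat Y_2/\mu_k.$$

The $L$-step preserves $\mathcal S$, because projection onto $\mathcal S$ increases no singular value. By induction, $Z^k,L^k,Y_2^k\in\mathcal S$. The function $\|D-AZ\|_\gamma$ is coercive on $\mathcal S$. Thus $x_k$ is bounded in both models, and part 1 follows from (4) and $|y_k|\le G$.

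Assumption 2 gives $\sum1/\mu_k=\infty$, so $\liminf R_k=0$. By (6),

$$\sup_{K>m}R_K\le CR_m+C\rho\sum_{k\ge m}R_k/\mu_k.$$

Hence $R_k\to0$. Part 2 follows from (3), because the graphs of $\partial\varphi$ and $\partial\psi$ are closed.

For part 3 we adapt the finite-length argument of [17]. Take $\chi_k=\sqrt{\eta_k}$, so that $\sum_{k\ge m}\chi_k/\mu_k\le Cm^{-1/2}$. By (10), $\limsup_K\ell_K\le\ell_m+o(1)$, so $\ell_k$ has a limit $\ell_*$. Moreover,

$$T_m:=m^{-1/2}+\sum_{k\ge m}R_k/\mu_k\le C\big(|\ell_m-\ell_*|+R_m+m^{-1/2}\big).$$

We use [16, Theorem 3.1]: if $f$ is semialgebraic and continuous on its closed domain, then near each critical point $w_*$ one has $|f(w)-f(w_*)|^\vartheta\le C\operatorname{dist}(0,\partial f(w))$ for some $\vartheta\in[0,1)$.

Apply this to $\varphi(x)+\psi(z)+\langle y,x-z\rangle$, which has the subgradient $(s_m,0,e_m)$ at the $m$th iterate. The accumulation set is compact and consists of critical points with value $\ell_*$. A finite cover gives one $\vartheta\in[1/2,1)$ with $|\ell_m-\ell_*|^\vartheta\le C\sqrt{R_m}$ for large $m$. Hence $T_m^\vartheta\le C(\sqrt{R_m}+m^{-\vartheta/2})$. Distinguishing whether $\sqrt{R_m}\le m^{-\vartheta/2}$, we get

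$$\frac{\sqrt{R_m}}{\mu_m}\le\frac{m^{-\vartheta/2}}{\mu_m}+C\,\frac{T_m-T_{m+1}}{T_m^\vartheta}.$$

Both terms are summable, the second by comparison with $\int_0^1t^{-\vartheta}dt$. Thus $\sum(|\Delta z_m|+|e_m|)<\infty$. ∎

The piecewise regularizer of [1], SCAD and MCP are semialgebraic. For an arithmetic penalty, part 2 gives $|\Delta x_k|^2+|\Delta z_k|^2=o(k^{-2})$, whereas [1, Theorems 4 and 7] state a conditional $O(1/k)$ bound. Small steps do not certify stationarity, however, so we also bound two stationarity measures.

The first measure is $R_k$. For the second, following [18], let

$$\bar z_k=\arg\min_w\ F(w)+2\rho|w-z_k|^2,\qquad\mathcal G_k=4\rho(z_k-\bar z_k)\in\partial F(\bar z_k).$$

We call $z_k$ *$\epsilon$-nearly stationary* if $|\mathcal G_k|\le\epsilon$. It then lies within $\epsilon/(4\rho)$ of an exactly feasible point that has a subgradient of norm at most $\epsilon$.

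[**Theorem 4**]: Apply Algorithm 1 to RPCA or LRR under Assumptions 1 and 2, with a constant penalty $\mu\ge6\rho$. Write $\eta,\chi$ for $\eta_k,\chi_k$, and suppose that $\chi\le1$ and $K\ge\mu/\rho$. With $B=F(x_3)-\inf F+(R_3+G^2)/\rho$,

$$\frac1K\sum_{k=3}^KR_k\le C\Big(\frac{\mu B}K+G^2\chi\Big),\qquad\frac1K\sum_{k=3}^K|\mathcal G_k|^2\le C\Big(\frac{\mu B}K+G^2\eta\chi\Big).\tag{14}$$

(*Proof*): The first bound follows from (4) and (10). Put $\mathcal R=\sum_{k=3}^{2K}R_k$ and $\Theta=\mu B+KG^2\eta\chi$. Since $\eta\le\chi$, the first bound gives $\eta\mathcal R+\eta^2KG^2\le C\Theta$.

The sequence $\tilde y_k=y_k+\beta\Delta y_k/(1-\beta)$ satisfies $|\tilde y_k|\le3G$ for $k\ge2$, and $\mu e_k=(1-\beta)\Delta\tilde y_k$. Let $|q|\le G$, and let $I$ be an interval of indices at least $3$. Telescoping $|\tilde y_k-q|^2$ shows that

$$-\sum_{k\in I}\langle y_k-q,e_k\rangle\le\frac C\mu\Big(G^2+\sum_{k\in I}R_k\Big).\tag{15}$$

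Let $N=\lfloor\mu/\rho\rfloor$ and $V_n=\sum_{i=3}^K|z_{i+n}-z_i|^2$ for $1\le n\le N$. We sum (11) over $3\le i\le K$ and $i<k\le i+n$, using three facts.

- For each $i$, $\sum_k\langle s_k,z_k-z_i\rangle\le-\frac\mu2|z_{i+n}-z_i|^2$.
- Summation by parts gives $\sum_i\langle y_{i+1}+\dots+y_{i+n},e_i\rangle\le CKG^2/\mu$. The remaining term $-n\sum_i\langle y_i,e_i\rangle$ is bounded by (15).
- For $j\le n$, the sum $\sum_i(\ell_i-\ell_{i+j})$ telescopes to at most $CjB$. Indeed, (10) gives $\ell_i\le\inf F+CB$ for $i\le N+2$, and (4) gives $\ell_i\ge\inf F-B$ for all $i$.

The other terms involving $e_i$ or $e_k$ contribute at most $Cn\mathcal R/\mu$. Therefore

$$\frac\mu2V_n\le Cn^2B+\frac C\mu(KG^2+n\mathcal R)+\frac{3\rho}2\sum_{j\le n}V_j.$$

Since $\mu\ge6\rho$, this implies $\rho^2V_n\le C\Theta+6\eta\sum_{j<n}\rho^2V_j$. The discrete Gronwall inequality gives $\rho^2V_n\le C\Theta$ for all $n\le N$.

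Now fix $i$ and put $h=z_i-\bar z_i$. By the sum rule, there is $q\in\partial\psi(\bar z_i)$ with $4\rho h-q\in\partial\varphi(\bar z_i)$. Adding the two weak monotonicity inequalities gives

$$4\rho\langle h,x_k-\bar z_i\rangle-\rho|x_k-\bar z_i|^2-\rho|z_k-\bar z_i|^2\le\langle s_k,x_k-\bar z_i\rangle-\langle y_k-q,e_k\rangle.$$

The left side is at least $\rho|h|^2-C\rho(|z_k-z_i|^2+|e_k|^2)$. Sum over $i<k\le i+N$. Use (15), $N\rho\ge\mu/2$, and $\sum_k\langle s_k,z_k-\bar z_i\rangle\le\mu|h||z_{i+N}-z_i|$. This yields

$$|h|^2\le C|z_{i+N}-z_i|^2+\frac CN\sum_{j=1}^N|z_{i+j}-z_i|^2+\frac C{\mu^2}\Big(G^2+\sum_{k=i+1}^{i+N}R_k\Big).$$

Multiplying by $16\rho^2$ and summing over $i$ gives $\sum_i|\mathcal G_i|^2\le C\Theta$. ∎

The quantity $B$ is bounded independently of $\mu$. For RPCA this holds because $u_k$ and $y_k$ are bounded. For LRR, $x_1$ is the projection of $z_0$ onto the graph of $A$, and later steps have length $O(G/\mu)$.

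For $\beta<1/2$, choosing $\mu$ of order $1/\epsilon$ therefore gives an $\epsilon$-nearly stationary iterate within $O(\epsilon^{-3})$ steps. For $\beta=1/2$, choosing $\mu$ of order $\epsilon^{-4/3}$ gives $O(\epsilon^{-10/3})$. The exponent $3$ equals that of [10], [12] and needs no smoothing or damping, although the stationarity measure differs. For the KKT residual itself, (14) gives only $O(\epsilon^{-4})$ when $\beta<1/2$.

[**Theorem 5**]: Let $\varphi,\psi$ be any proper closed convex functions that admit a KKT point. Let the penalty be constant and let $\beta_k=\beta\in[0,1/2]$. From any initial point, $(x_k,z_k,y_k)$ converges to a KKT point. If $\beta<1/2$, then $R_k=o(1/k)$.

(*Proof*): Rescale so that $\mu=1$. Fix a KKT point $(z_*,z_*,y_*)$ and $m\ge3$. For $k>m$ put

$$p_k=z_k-z_*,\quad q_k=y_k-y_*,\quad\tilde w_k=x_k-z_*,\quad\tilde v_k=u_k+y_*,$$

and set these sequences to zero for $k\le m$. Apply Lemma 1 with $\theta=1$, placing the KKT point at index $m$. This gives $\mathcal A_K(\tilde v,\tilde w)+\mathcal B_K(q,p)\ge0$.

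The sequences $\tilde v,\tilde w$ satisfy (5) except at $m+1$ and $m+2$, which affects only summands with $k\le m+4$. Lemma 2 therefore gives

$$|p_K|^2+|q_K|^2+\sum_{k\le K}\big((1-2\beta)|\Delta q_k|^2+|\Delta^2q_k|^2+|\Delta^2p_k|^2\big)\le C\sum_{k=m-1}^{m+4}\big(|z_k-z_*|^2+|y_k-y_*|^2\big).\tag{16}$$

So $z_k,y_k$ are bounded and their second differences vanish. The argument for (13), with $\nu=1$ and arbitrary fixed $n$, shows that their first differences vanish. Thus $R_k\to0$, and accumulation points are KKT points. Use one of them in (16). The right side tends to zero along a subsequence of $m$, so the whole sequence converges.

If $\beta<1/2$, then (16) gives $\sum|\Delta y_k|^2<\infty$. Also $\ell_k\ge F(z_*)+\langle y_k-y_*,e_k\rangle$ is bounded below. Inequality (12) needs neither Lipschitz continuity nor $\rho>0$, so $\sum R_k<\infty$. Theorem 1 with $\rho=0$ gives $R_K\le CR_m$ for $3\le m\le K$. Hence $KR_K\le C\sum_{m\ge K/2}R_m\to0$. ∎

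## V. COUNTEREXAMPLES

[**Theorem 6**]: Let $\beta_k\in[0,1]$ and let $\mu_k$ be nondecreasing. Suppose that either

(a) $\sum1/\mu_k<\infty$; or

(b) $\sum1/\mu_k=\infty$, $\mu_{k+1}/\mu_k\to1$, and $\beta_k\to\beta>1/2$.

Then RPCA and LRR each have an instance whose run from zero is bounded and has a primal–dual accumulation point that is not a KKT point. In case (a), the multipliers are eventually constant. The surrogate can be the nuclear norm or SCAD.

(*Proof*): We use $g(\sigma)=\sigma$. The runs will be bounded, so SCAD with a long enough linear segment produces the same runs.

For case (b), we construct a scalar $t_k$ and a shifted multiplier $\xi_k$. The latter lies in a compact interval with $0$ in its interior, and is an endpoint whenever $t_k\ne0$. An accumulation point can be a KKT point only if its $\xi$-coordinate is $0$. Whenever $t_k=t_{k-1}=0$, we will have

$$c_k-\frac{\mu_k}{\mu_{k-1}}c_{k-1}+\tau\xi_k=0,\qquad c_k=\Delta\xi_k-\beta_{k-1}\Delta\xi_{k-1},\tag{17}$$

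for a fixed $\tau\in(0,2\beta-1)$. Finally, we will have $t_k\ne0$ for some $k\ge j_0$, where $j_0$ is given by Lemma 3.

These properties suffice. If $\xi_k\to0$, there is a last index $j\ge j_0$ with $t_j\ne0$. Lemma 3 then gives $\xi_{j-1}/\xi_j>1$, which is impossible because $\xi_j$ is an endpoint.

### A. RPCA

Write $U^k=u_k\in\partial\|L^k\|_*$. Then $E^k$ is the soft thresholding of $E^{k-1}+U^k/\mu_k$ at level $\lambda/\mu_k$, and

$$\mu_k(E^k-E^{k-1})=U^k-Y^k,\qquad\mu_k(D-L^k-E^k)=Y^k-\hat Y^{k-1}.\tag{18}$$

In case (a), take $1\times1$ matrices, $\lambda<1$, and $D$ large. By induction, $L^k\ge1$, $U^k=1$, $Y^k=\lambda$ and $E^k=(1-\lambda)\sum_{i\le k}1/\mu_i$. The limit is not a KKT point, since that would require $Y=1$.

In case (b), let $\bar\kappa=\sup\mu_{k+1}/\mu_k$. Choose $n$ so large that $\lambda=1/(n-1)$ satisfies $\lambda<2\beta-1$ and $(8\bar\kappa+6)\lambda\le1/2$. Let $P$ be the $n\times n$ matrix with all entries $1/n$, and let $Q=I-P$. Take $D=a_1P-a_2Q$ with $a_2$ large.

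All iterates lie in the span of $P$ and $Q$. A matrix with diagonal entries $t$ and off-diagonal entries $o$ has $P$-eigenvalue $t+(n-1)o$ and $Q$-eigenvalue $t-o$. Let $t_k,o_k$ be these entries for $E^k$, and put $\pi_k=t_k+(n-1)o_k$. Let $\xi_k\in[-\lambda,\lambda]$ be the diagonal entry of $Y^k$, and let $\omega_k$ be the $Q$-eigenvalue of $L^k$.

For now, run the recursion with the $P$-eigenvalue of $U^k$ fixed at $1$. Then $E^k,Y^k,\omega_k$ do not depend on $a_1$. The $Q$-eigenvalues of $Y^k$ and $\hat Y^k$ have modulus at most $2\lambda$ and $6\lambda$. By (18), $\omega_{k+1}$ is the soft thresholding at level $1/\mu_{k+1}$ of a number within $1/(2\mu_{k+1})$ of $\omega_k$. Thus

$$\omega_1=-a_2+1/\mu_1<0,\qquad\omega_{k+1}=\min\{0,\ \omega_k+\varsigma_k/\mu_{k+1}\},\quad\varsigma_k\in[\tfrac12,\tfrac32].$$

There is a last index $m$ with $\omega_m<0$. Put $T_k=\sum_{i\le k}1/\mu_i$. Both $m$ and $T_m$ tend to infinity with $a_2$. For $1\le k\le m$ we have $U^k=P-Q$, so

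$$o_k=(2/n-\lambda)T_k>0,\qquad t_k=-(1-2/n-\lambda)T_k<0,\qquad\pi_k=\lambda T_k.$$

For $k>m$, (18) gives $|o_k-t_k-a_2|\le8\lambda/\mu_1\le a_2/2$. If $t_k<0$, then $\xi_k=-\lambda$, and (18) gives $\pi_k\ge\pi_{k-1}$. If $t_k\ge0$, then $\pi_k>0$. Hence $\pi_k\ge0$ for all $k$, and $no_k=\pi_k+o_k-t_k>0$. The off-diagonal entries of $Y^k$ therefore equal $\lambda$ for all $k\ge1$, and

$$\mu_k\Delta\pi_k=-\xi_k.\tag{19}$$

For $k>m$, either $t_k>0$ and $\pi_k<\pi_{k-1}$, or $t_k\le0$ and $\pi_k\le2na_2$. So $E^k$ is bounded. Now choose $a_1$ so large that the $P$-eigenvalue of $L^k$ is always at least $1$. The recursion is then the actual run.

At a KKT accumulation point, the $P$-eigenvalue $1+\xi$ of $Y$ must equal $1$. When $t_k=0$, (18) gives $\pi_k=(n-1)(a_2+c_k/\mu_k)$. Hence (19) gives (17) with $\tau=\lambda$. Finally, $t_m\ne0$, and $m\ge j_0$ for large $a_2$.

### B. LRR

Take $1\times1$ matrices, $A>0$, $\lambda=2/A$, and $D$ large. In case (b), require $A^2<2\beta-1$. Put $\pi_k=L^k+A(D-E^k)$. Since $u_k$ is orthogonal to $(1,A)$,

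$$\pi_0=AD,\qquad\mu_k\Delta\pi_k=AY_1^k-Y_2^k.$$

The constraint residuals are bounded independently of $D$ and $k$. With $O(1)$ understood in this sense,

$$L^k=\frac{\pi_k}{1+A^2}+O(1),\qquad E^k=D-\frac{A\pi_k}{1+A^2}+O(1).$$

If $E^k>0$, then $\Delta\pi_k>0$. If $E^k\le0$, then $\pi_k\ge AD$ for large $D$. Thus $\pi_k\ge AD$ for all $k$, which gives $L^k\ge1$ and $Y_2^k=1$ for $k\ge1$. Similarly, $E^k<0$ implies $\Delta\pi_k<0$, while $E^k\ge0$ bounds $\pi_k$ from above. So the run is bounded.

Put $t_k=E^k$ and $\xi_k=Y_1^k-1/A\in[-3/A,1/A]$. The KKT condition $AY_1=Y_2$ reads $\xi=0$. Since $|\Delta\pi_k|\le3/\mu_k$,

$$E^k\ge\frac{D-3A\sum_{i\le k}1/\mu_i}{1+A^2}-O(1).$$

In case (a), it follows that $E^k>0$ and $\xi_k=1/A$ for all $k\ge1$. In case (b), $E^k>0$ for $1\le k\le j_0+3$ when $D$ is large. For $k\ge3$ we have $Z^k=L^k$, so $t_k=0$ implies $\pi_k=AD+D/A-c_k/(A\mu_k)$. Together with $\mu_k\Delta\pi_k=A\xi_k$, this gives (17) with $\tau=A^2$. ∎

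For a concrete case, take the weights of [1] and its experimental parameters $\lambda=0.1$ and $\mu_k=10^{-3}\cdot1.2^{k-1}$. The scalar RPCA run with $D=10^4$ has $\hat Y^k=0.1$ for all $k\ge1$ and converges to $(L,E)=(4600,5400)$. For the nuclear norm, the only KKT point has $L=0$. The proof in [1] loses the term $\mu_k(E^k-E^{k-1})$ in the optimality condition for $L$. Without momentum, the obstruction in case (a) is due to [5].

Theorems 3, 5 and 6 together give the exact threshold.

[**Corollary 1**]: Let $\beta_k=\beta\in[0,1]$ and $\mu_{k+1}=\mu_k+\kappa$ with $\kappa>0$. For either model, every primal–dual accumulation point is a KKT point on every instance satisfying Assumption 1 if and only if $\beta\le1/2$. With a constant penalty, Algorithm 1 converges to a KKT point on every convex problem that has one if and only if $\beta\le1/2$.

## VI. CONCLUSION

The largest constant dual momentum that is safe on all instances is $1/2$. Capping the weights of [1] at this value and increasing the penalty arithmetically gives KKT convergence for weakly convex RPCA and LRR, with no assumption on the iterates. Neither change adds to the cost of an iteration. Surrogates that are not weakly convex, and the LRR order in which $L$ precedes $Z$, are not treated here.

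## APPENDIX

(*Lemma 1*). Let $f$ be proper, closed and convex, and let $u_k\in\partial f(x_k)$ for $n\le k\le K$. Set $\Delta u_k=\Delta x_k=0$ for $k\le n$. For $\theta\in[2/3,1]$,

$$\mathcal A_K(H\Delta u,H\Delta x)\ge0,\qquad\mathcal B_K(H\Delta u,H\Delta x)\ge0.$$

(*Proof*): By continuity we may assume $\theta<1$. Translate $f$ and subtract an affine function so that $x_n=u_n=0$ and $f(0)=0$. Extend both sequences by zero to earlier indices.

We have $H\Delta=\sum_jh_jS^j$, where $h_0=1$, $h_j=-(1-\theta)\theta^{j-1}$ for $j\ge1$, and $h_j=0$ for $j<0$. Let $\Gamma_{ij}=\sum_{k\le K}h_{k-i}h_{k-j}$. Its row and column sums vanish because $\sum h_j=0$. It is zero if $i>K$ or $j>K$. For $i,j\le K$, a geometric sum gives

$$\Gamma_{ij}=\theta^{-1}\mathbf 1_{i=j}-T_{ij},\qquad T_{ij}=\frac{1-\theta}{1+\theta}\big(\theta^{|i-j|-1}+\theta^{2K-i-j}\big).$$

Each form is a positive multiple of $\sum_{i,j}W_{ij}\langle u_i,x_j\rangle$ for a matrix $W$ with zero row and column sums. We claim that $W_{ij}\le0$ for distinct $i,j\le K$.

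For $\mathcal A_K$, we have $W_{ij}=\Gamma_{ij}-\frac15\Gamma_{i+2,j}$. The claim follows from $T_{i+2,j}\le\theta^{-2}T_{ij}$ and $\theta^2\ge1/5$.

For $\mathcal B_K$,

$$W_{ij}=\Gamma_{ij}-a\Gamma_{i+1,j}-a'\Gamma_{i,j+1}+aa'\Gamma_{i+1,j+1},$$

where $a=\frac{2b+1}{2b+3}$ and $a'=\frac b{b+1}$ both lie in $[0,\theta]$. By symmetry, assume $i<j$. If $j=K$, then $W_{ij}\le-(1-a/\theta)T_{ij}\le0$. If $j<K$, then

$$W_{ij}\le-\frac{1-\theta}{1+\theta}\Big(1-\frac a\theta\Big)\Big[(1-a'\theta)\theta^{j-i-1}+\Big(1-\frac{a'}\theta\Big)\theta^{2K-i-j}\Big]\le0.$$

Finally, $J_{ij}=f^*(u_i)+f(x_j)-\langle u_i,x_j\rangle$ is nonnegative by the Fenchel–Young inequality, and $J_{ii}=0$. Since the row and column sums of $W$ vanish,

$$\sum_{i,j}W_{ij}\langle u_i,x_j\rangle=-\sum_{i\ne j}W_{ij}J_{ij}\ge0.$$

The sums converge absolutely, because $f(x_i)=f^*(u_i)=0$ for $i\le n$. ∎

(*Lemma 2*). Let $\beta\in[0,1/2]$. Let $p,q$ vanish up to some index, and define $v,w$ by (5). Then

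$$-\mathcal A_K(v,w)-\mathcal B_K(q,p)\ge c\sum_{j=0}^2\big(|p_{K-j}|^2+|q_{K-j}|^2\big)+c\sum_{k\le K}\mathcal E_k,$$

where $\mathcal E_k=(1-2\beta)|\Delta q_k|^2+|\Delta^2q_k|^2+|\Delta^2p_k|^2$.

(*Proof*): For $k>K$, redefine $q_k=aq_{k-1}$ with $a=\frac{2b+1}{2b+3}<\frac35$, and $p_k=-(1-\beta S)\Delta q_k$. The sequences are now square summable. For $k>K$ we have $w_k=0$ and $q_k+(b+\frac12)\Delta q_k=0$, so both forms can be summed over all $k$ without changing their values.

Use the transform $\hat p(\zeta)=\sum p_k\zeta^{-k}$ on $|\zeta|=1$. Put $t=\operatorname{Re}\zeta$, $\delta=|1-\zeta|^2=2-2t$, and

$$M=\frac{5-\zeta^2}4,\qquad N=\big(1+(b+\tfrac12)(1-\zeta)\big)\big(1+b(1-\bar\zeta)\big)=M+\delta\Big(\frac54-\beta-\frac\zeta4\Big).$$

By Parseval's identity, $-\mathcal A_K-\mathcal B_K$ is the mean over the circle of $Q_\beta=-\operatorname{Re}(M\hat v^*\hat w+N\hat q^*\hat p)$. Substituting (5) gives

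$$\begin{aligned}Q_\beta={}&\operatorname{Re}[M(1-\zeta)]\,|\hat p|^2+\operatorname{Re}[M(1-\bar\zeta)(1-\beta\bar\zeta)]\,|\hat q|^2\\&+\delta\operatorname{Re}\Big[\Big(M(1-\beta\bar\zeta)-\frac54+\beta+\frac{\bar\zeta}4\Big)\hat p^*\hat q\Big].\end{aligned}$$

This is affine in $\beta$, so $Q_\beta=(1-2\beta)Q_0+2\beta Q_{1/2}$. At the endpoints,

$$Q_0=\frac{3+2t}8\delta^2|\hat p|^2+\frac{3+t}4\delta|\hat q|^2+\frac\delta4\operatorname{Re}\big[(\bar\zeta-\zeta^2)\hat p^*\hat q\big],$$

$$Q_{1/2}=\delta^2\Big(\frac{3+2t}8|\hat p|^2+\frac3{16}|\hat q|^2+\frac18\operatorname{Re}\big[(3+2\zeta)\hat p^*\hat q\big]\Big).$$

Here $|\bar\zeta-\zeta^2|^2=\delta(1+2t)^2$ and $|3+2\zeta|^2=13+12t$. The two discriminant tests are

$$4\cdot\frac{3+2t}8\cdot\frac{3+t}4-\frac{(1+2t)^2}{16}=\frac{17+14t}{16}\ge\frac3{16},\qquad4\cdot\frac{3+2t}8\cdot\frac3{16}-\frac{13+12t}{64}=\frac5{64}.$$

Hence $Q_0\ge c(\delta^2|\hat p|^2+\delta|\hat q|^2)$ and $Q_{1/2}\ge c\delta^2(|\hat p|^2+|\hat q|^2)$. Since $\delta\le4$, we obtain $-\mathcal A_K-\mathcal B_K\ge c\,\mathcal E$, where $\mathcal E=\sum_{k\in\mathbb Z}\mathcal E_k$.

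It remains to bound the terminal values by $C\sqrt{\mathcal E}$. The identity $\Delta^2q_{K+2}=(1-a)^2q_K$ does this for $q_K,q_{K+1},q_{K+2}$. The second differences then bound $q_{K-1}$ and $q_{K-2}$. The definition of the extension bounds $p_{K+1}$ and $p_{K+2}$, and the second differences bound $p_K,p_{K-1},p_{K-2}$. ∎

(*Lemma 3*). Let $\mu_k/\mu_{k-1}\to1$, $\beta_k\to\beta\le1$, and $0<\tau<2\beta-1$. There is an index $j_0$, depending only on these data, with the following property. If $j\ge j_0$, $\xi_j\ne0$, and $\xi$ is a bounded solution of (17) for $k\ge j+2$, then $\xi_{j-1}/\xi_j>1$.

(*Proof*): The limiting recursion has characteristic polynomial

$$\Phi(\zeta)=(\zeta-1)^2(\zeta-\beta)+\tau\zeta^3.$$

The product of its roots is $a=\beta/(1+\tau)>1/2$. Since $\Phi(0)<0$ and $\Phi(a)=\tau a(2a-1)>0$, there is a root $\zeta_0\in(0,a)$. All real roots lie in $(0,\beta)$, and the other two roots have product $a/\zeta_0>1$. They are therefore complex conjugates of modulus $\varrho>1$.

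Split the state $(\xi_{k-1},\xi_k,\xi_{k+1})$ into a component $X_s$ along $(1,\zeta_0,\zeta_0^2)$ and a component $X_u$ in the complementary invariant plane. Choose norms in which the limiting recursion multiplies their lengths by $\zeta_0$ and $\varrho$. Choose $\varepsilon>0$ so that every nonzero state with $\|X_u\|\le\varepsilon\|X_s\|$ satisfies $\xi_{k-1}/\xi_k>1$.

For $k\ge j_0$, with $j_0$ large, the transition matrices are so close to their limit that they preserve the cone $\|X_u\|>\varepsilon\|X_s\|$. Within this cone they multiply $\|X_u\|$ by at least $(1+\varrho)/2>1$. A bounded solution therefore lies outside the cone at $k=j$. ∎
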